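\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact Condition for Real Eigenvalues in Chebyshev Inertial Proximal Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weight matrices $A$ for which Chebyshev inertial factors can be applied to $x\mapsto g(Ax+b)$, whatever the nondecreasing function $g$ and the bias $b$, are determined. They are the matrices such that $QA$ has real eigenvalues for every positive diagonal $Q$. We prove a necessary and sufficient condition for this property that covers all real square matrices, including indefinite, sparse and singular ones. It involves only the signs of the principal and almost-principal minors, together with a symmetry identity on those triples of indices that the signs single out. The key step shows that the property is decided on the three-dimensional faces of a large box of diagonal matrices. If no minor of $A$ vanishes, the property holds exactly when $A$ belongs to one of two symmetrizable families or satisfies an explicit system of strict inequalities.
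\end{abstract}

\section{Introduction}

A {\em proximal iteration}
\begin{equation}\label{prox}
x^{(t+1)}=g(Ax^{(t)}+b),\quad t=0,1,2,\ldots
\end{equation}
alternates an affine map of $\mathbb{R}^n$ with a nondecreasing scalar function $g$ acting on each component. ISTA \cite{DDD}, the Jacobi method and recurrent networks with $g=\tanh$ all have this form.

Wadayama and Takabe \cite{WT} accelerate (\ref{prox}) with relaxation factors obtained from Chebyshev roots. Their method needs the Jacobian at the fixed point to have real eigenvalues. This Jacobian is $QA$, where the diagonal matrix $Q$ contains slopes of $g$. They show that the eigenvalues are real if $A$ is symmetric and of full rank \cite[Theorem 2]{WT}.

The slopes depend on the unknown fixed point, so a guarantee that holds for all $Q$ is the natural one to seek. We call $A$ {\em $D$-real} if $QA$ has only real eigenvalues for every positive diagonal $Q$. By continuity the same then holds for nonnegative $Q$. Totally positive matrices are $D$-real \cite{GK}, so symmetry is not necessary. How much symmetry does the method require?

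In this paper we answer the question for every real square matrix. The requirement is imposed {\em one triple of indices at a time}. The signs of the minors of $A$ must pass a combinatorial test, and the same signs mark certain triples. On each marked triple, the entries of $A(I-QA)^{-1}$ must have the same product in both directions around the triangle. Nothing else is needed (Theorem \ref{main}).

Theorem \ref{regular} gives a short form of the condition when the minors involved are nonzero. Theorem \ref{tri} shows that, if no minor vanishes, a single marked triple forces the whole matrix to be symmetrizable. All proofs are in the Appendix.

\section{Chebyshev Inertial Iteration}

\subsection{Inertial iteration}

Let $f(x):=g(Ax+b)$ have a fixed point $x^*$ with Jacobian $J^*$. For $0<r<1$ and a period $T$, the method of \cite{WT} for the spectral interval $[-r,r]$ is
\begin{align*}
x^{(t+1)}&=x^{(t)}+\omega_t\big(f(x^{(t)})-x^{(t)}\big),\\
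\omega_t&=\Big[1+r\cos\frac{(2t+1)\pi}{2T}\Big]^{-1},\quad 0\le t<T,
\end{align*}
with the factors repeated periodically. The Jacobian of one period at $x^*$ is $C_T(J^*/r)/C_T(1/r)$, where $C_T$ is the Chebyshev polynomial. Its spectral radius $\rho_T$ governs local convergence.

\subsection{Spectral condition}

The following elementary statement shows that $D$-reality is the right notion. Its first part is the argument of \cite{WT}.

\begin{theorem}\label{cheb}
If $A$ is $D$-real, $g$ is differentiable and nondecreasing, and $\rho(J^*)\le r<1$, then $\rho_T\le 1/C_T(1/r)<1$. If $A$ is not $D$-real, there are a smooth increasing $g$, a bias $b$ and a fixed point with $r:=\rho(J^*)<1$ for which $\rho_T$ grows exponentially in $T$.
\end{theorem}

In the second case the plain iteration converges locally, whereas the Chebyshev inertial iteration is unstable for all long periods.

\section{Condition for Real Eigenvalues}

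\subsection{Reciprocal triples}

For $K\subseteq[n]:=\{1,\ldots,n\}$ we write $Ki$ for $K\cup\{i\}$, and similarly $Kij$ and $Kijk$. The {\em principal} and {\em almost-principal minors} of $A=(a_{ij})$ are
\[
m_K:=\det A[K,K],\qquad m_{ij|K}:=\det A[(i,K),(j,K)].
\]
Here $m_\emptyset=1$, the indices $i,j\notin K$ are distinct, and row $i$ and column $j$ are listed first. For example, $m_{ij|k}=a_{ij}a_{kk}-a_{ik}a_{kj}$.

With $Q=\mathrm{diag}(q)$ and $q^K=\prod_{l\in K}q_l$, define
\begin{align*}
p(q)&:=\det(I-QA)=\sum_K(-1)^{|K|}m_Kq^K,\\
c_{ij}(q)&:=\sum_{K\not\ni i,j}(-1)^{|K|}m_{ij|K}\,q^K,\\
W_{ijk}&:=c_{ij}\,\partial_kc_{ji}-c_{ji}\,\partial_kc_{ij}.
\end{align*}
The polynomials $p$ and $c_{ij}$ are multiaffine, that is, affine in each variable. The polynomial $W_{ijk}$ does not involve $q_i,q_j,q_k$. We use the following classical identities.

\begin{lemma}\label{ident}
Let $G:=A(I-QA)^{-1}$. For distinct $i,j,k$ we have $G_{ij}=c_{ij}/p$ and
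\begin{align}
\partial_ip\,\partial_jp-p\,\partial_i\partial_jp&=c_{ij}c_{ji},\label{I1}\\
p\,\partial_kc_{ij}-c_{ij}\,\partial_kp&=c_{ik}c_{kj},\label{I2}\\
c_{ij}c_{jk}c_{ki}-c_{ji}c_{kj}c_{ik}&=p\,W_{ijk}.\label{I3}
\end{align}
\end{lemma}

We call $\{i,j,k\}$ {\em reciprocal} if
\[
G_{ij}G_{jk}G_{ki}=G_{ji}G_{kj}G_{ik}
\]
identically in $q$, or equivalently if $W_{ijk}\equiv0$. Every triple of a symmetric matrix is reciprocal. The matrices $A$ and $-A$ have the same reciprocal triples.

\subsection{Level functions}

To allow vanishing minors, we replace a zero coefficient by the nearest nonzero one. Let $h=\sum_Jh_Jq^J$ be multiaffine. Its {\em sign at $K$} is $\sgn h_J$, where $J$ minimizes $\sum_{l\in J\triangle K}2^l$ subject to $h_J\ne0$. The zero polynomial has sign $0$. Let $\sigma(K)$ and $\gamma_{ij}(K)$ be the signs of $p$ and $c_{ij}$ at $K$. They depend only on the signs of the principal and almost-principal minors.

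A {\em level function} for $A$ is a map $\nu:2^{[n]}\to\mathbb{Z}$ with
\[
\nu(\emptyset)=0,\quad (-1)^{\nu(K)}=\sigma(K),\quad |\nu(Ki)-\nu(K)|\le1 .
\]
One should think of $\nu(K)$ as the number of eigenvalues of $QA$ above $1$ when the slopes in $K$ are very large and the others are very small.

For distinct $i,j,k\notin K$, we call $\{i,j,k\}$ {\em twisted at $K$} if
\[
\gamma_{uv}(K)\,\gamma_{uv}(Kw)=-1
\]
for all six orderings $(u,v,w)$ of the triple. A level function is {\em admissible} if it obeys two rules for all $K$ and all distinct indices outside $K$.

{\em Square rule.} If $|\nu(Kij)-\nu(K)|=2$, then $\gamma_{ij}(K)\gamma_{ji}(K)\ge0$. If $|\nu(Ki)-\nu(Kj)|=2$, then $\gamma_{ij}(K)\gamma_{ji}(K)\le0$.

{\em Cube rule.} Let $\{i,j,k\}$ be twisted at $K$. For $J\in\{K,Ki,Kj,Kij\}$ put
\[
\hat J:=\begin{cases}Jk&\text{if }\sigma(Jk)=\gamma_{ij}(Jk)\gamma_{ik}(Jk)\gamma_{kj}(Jk),\\ J&\text{otherwise.}\end{cases}
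\]
If the four numbers $\nu(\hat J)$ take three distinct values, then $\{i,j,k\}$ is reciprocal.

\subsection{Reduction to three slopes}

For small $\epsilon>0$ choose a box $\mathcal{B}_\epsilon=\prod_l[\alpha_l,\beta_l]$ with
\[
\epsilon^{2^l}\le\alpha_l\le2\epsilon^{2^l},\qquad \epsilon^{-2^l}\le\beta_l\le2\epsilon^{-2^l}.
\]
We take the $2n$ endpoints algebraically independent over the countable field $\mathbb{F}$ generated by the entries of $A$. Thus a nonzero polynomial over $\mathbb{F}$ vanishes at no vertex.

Let $v_K$ be the vertex with $q_l=\beta_l$ exactly for $l\in K$. At $v_K$, the ratio $q^J/q^K$ has order $\epsilon^{\sum_{l\in J\triangle K}2^l}$. Hence there is $\epsilon_0=\epsilon_0(A)$ such that, for $\epsilon<\epsilon_0$, the term that defines $\sigma(K)$ or $\gamma_{ij}(K)$ exceeds in modulus the sum of the moduli of the other terms at $v_K$. In particular,
\[
\sgn p(v_K)=\sigma(K),\qquad \sgn c_{ij}(v_K)=\gamma_{ij}(K).
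\]
We always assume $\epsilon<\epsilon_0$.

Fix a level function $\nu$, label $v_K$ by $\nu(K)$, and let $\Omega:=\{q:p(q)\ne0\}$. A closed face $F$ of the box is {\em consistent} if vertices joined by a path in $F\cap\Omega$ have equal labels.

Every point of $F\cap\Omega$ can be joined in this set to a vertex: move one coordinate at a time to an endpoint, in a direction in which $|p|$ does not decrease. On a consistent face, the labels therefore extend uniquely to a locally constant function on $F\cap\Omega$. We call it the {\em level}. Its parity gives the sign of $p$.

\begin{lemma}\label{step}
If $F$ is consistent and two points of $F\cap\Omega$ differ in only one coordinate, their levels differ by at most one.
\end{lemma}

Next let $\dim F\ge2$ and suppose that all proper faces of $F$ are consistent. Write $F=R\times F'$, where $R$ is the rectangle of any two free coordinates $q_i,q_j$. Choose a diagonal of $R$. Let $L,H$ be the values of $p$ at its ends and $M,M'$ the values at the other two corners, regarded as functions on $F'$. By (\ref{I1}),
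\begin{equation}\label{rect}
LH-MM'=\mp(\beta_i-\alpha_i)(\beta_j-\alpha_j)\,c_{ij}c_{ji},
\end{equation}
with the minus sign for the diagonal through $(\alpha_i,\alpha_j)$.

A corner lies in a proper face, so it has a level wherever its value is nonzero. Let $E\subseteq F'$ be the set where $LH\ne0$, the levels of these two corners differ by two, and $LH>MM'$.

\begin{lemma}\label{bad}
The face $F$ is consistent if and only if $E$ is empty for both diagonals. The set $E$ is open and closed in $F'\cap\{c_{ij}c_{ji}\ne0\}$, and it meets no proper face of $F'$.
\end{lemma}

The two rules express consistency in low dimensions.

\begin{lemma}\label{low}
All faces of dimension at most three are consistent if and only if $\nu$ is admissible.
\end{lemma}

The main point is that higher dimensions add no condition.

\begin{lemma}\label{high}
A face of dimension at least four is consistent if all its proper faces are consistent.
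\end{lemma}

On a consistent box, a ray on which the level changes by $d$ must cross $\{p=0\}$ at least $d$ times, provided its crossings are simple. Each crossing gives a real eigenvalue. This leads to our main result.

\begin{theorem}\label{main}
For any $A\in\mathbb{R}^{n\times n}$ and any $\epsilon<\epsilon_0(A)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $A$ is $D$-real.
\item[(b)] $QA$ has real eigenvalues for all $q$ on the faces of $\mathcal{B}_\epsilon$ of dimension at most three.
\item[(c)] There are admissible level functions $\nu_+$ for $A$ and $\nu_-$ for $-A$ such that $\nu_+(K)+\nu_-(K)=|K|$ whenever $m_K\ne0$.
\end{enumerate}
\end{theorem}

In particular, $D$-reality is determined by the signs of the principal and almost-principal minors and the list of reciprocal triples.

\subsection{Matrices with nonzero minors}

The level functions can be eliminated when the relevant minors are nonzero. For distinct $i,j,k\notin K$, consider the six products
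\begin{equation}\label{six}
m_{uv|K}\,m_{uv|Kw},\qquad \{u,v,w\}=\{i,j,k\}.
\end{equation}

\begin{theorem}\label{regular}
Assume that no principal or almost-principal minor of $A$ vanishes. Then $A$ is $D$-real if and only if, for all $K$ and all distinct indices outside $K$,
\begin{enumerate}
\item[(R1)] $m_Km_{Kij}>0$ implies $m_{ij|K}m_{ji|K}>0$;
\item[(R2)] if the six products (\ref{six}) have the same sign, then $\{i,j,k\}$ is reciprocal.
\end{enumerate}
\end{theorem}

If the remaining minors are nonzero as well, reciprocity spreads from one triple to all triples.

\begin{theorem}\label{tri}
Assume that no minor of $A$ vanishes. Then $A$ is $D$-real if and only if at least one of the following holds.
\begin{enumerate}
\item[(i)] $A=DS$ with $D$ positive diagonal and $S$ symmetric.
\item[(ii)] $A=DS$ with $D$ diagonal and $S$ symmetric positive definite.
\item[(iii)] (R1) holds, and the six products (\ref{six}) never all have the same sign.
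\end{enumerate}
\end{theorem}

\section{Related Works}

The sufficiency of (i) and (ii) is standard. Gantmacher and Krein \cite{GK} proved that totally positive matrices have positive simple eigenvalues, and Kotelyanskii \cite{Kot} gave further sufficient conditions in terms of minors. Barkovsky and Ogorodnikova \cite{BO} introduced {\em $D$-positive} matrices, for which every $QA$ has positive eigenvalues. We know their paper through Kushel's survey \cite{Kus}, which lists the characterization of classes of this kind among its open problems. By continuity, a matrix is $D$-positive exactly when it is $D$-real and its own eigenvalues are positive. Theorem \ref{main} therefore characterizes this entire class as well. We are not aware of a published necessary and sufficient condition on the minors for either class.

In the language of Leake and Ryder \cite{LR}, $A$ is $D$-real when $p$ is same-phase stable. The stronger property of real stability is characterized, for multiaffine polynomials, by nonnegativity of the left side of (\ref{I1}) on $\mathbb{R}^n$ \cite{Bra}. Al Ahmadieh and Vinzant \cite{AV} showed that a real stable multiaffine determinantal polynomial has a Hermitian representation. The identities (\ref{I1}) and (\ref{I2}) are central in their work. For positive definite matrices, sign patterns of almost-principal minors are studied as oriented gaussoids \cite{BDKS}.

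The test $LH>MM'$ for joining two corners is the asymptotic decider of Nielson and Hamann \cite{NH}. Twisted triples are related to the six-segment polygon in Nielson's analysis of trilinear isosurfaces \cite{Nie}. Statement (b) is similar in spirit to the edge theorem for polytopes of polynomials \cite{BHL}. The behavior of Chebyshev iteration on nonreal eigenvalues is classical \cite{Man}.

\section{Examples}

\subsection{Random Gram matrices}

The high-dimensional $\tanh$ experiment in \cite{WT} uses $A=X^{\mathsf T}X$, where $X$ is $n\times n$ with i.i.d.\ centered Gaussian entries. Almost surely no minor vanishes. At unit variance, the diagonal entries have order $n$ and the others have order $\sqrt n$. Thus, with probability tending to one, the six products for $K=\emptyset$ and the triple $\{1,2,3\}$ are positive.

On this event, Theorem \ref{tri} shows that the $D$-real matrices near $A$ are exactly those in family (i). They form a set of codimension $(n-1)(n-2)/2$. Every other sufficiently small perturbation falls under the second part of Theorem \ref{cheb}.

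\subsection{No symmetry}

The matrix
\[
A=\begin{pmatrix}3&2&1\\2&3&1\\1&-1&-3\end{pmatrix}
\]
has eigenvalues $5,1,-3$ and no vanishing minor. The hypothesis of (R1) holds only for $\{i,j\}=\{1,2\}$, where $a_{12}a_{21}=4$ and $m_{12|3}m_{21|3}=35$. Also $a_{12}m_{12|3}=-10$ and $a_{13}m_{13|2}=1$. Hence (iii) holds, and $A$ and all nearby matrices are $D$-real. The products of entries around the triangle are $2$ and $-2$, so $A$ is not symmetrizable.

\subsection{Partial symmetry}

The matrix
\[
A=\begin{pmatrix}4&3&2&1\\3&4&2&1\\3&3&3&2\\1&1&2&3\end{pmatrix}
\]
has positive principal minors. Its minors $m_{ij|K}$ are listed below, where $k<l$ are the two indices other than $i,j$.
\[
\begin{array}{c|rrrr}
ij&K=\emptyset&k&l&kl\\\hline
12,\ 21&3&3&8&4\\
13,\ 23&2&2&4&4\\
31,\ 32&3&3&7&7\\
14,\ 24&1&1&-1&-1\\
41,\ 42&1&1&-3&-3\\
34&2&5&5&8\\
43&2&6&6&10
\end{array}
\]
Condition (R1) holds. For $\{1,2,3\}$ and $\{1,2,4\}$ the six products are positive, and these triples are reciprocal because $c_{12}=c_{21}$. For the other two triples the products always have mixed signs. Thus $A$ is $D$-real by Theorem \ref{regular}.

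Since $a_{13}a_{34}a_{41}=4\ne6=a_{31}a_{43}a_{14}$, this matrix belongs to none of the families (i)--(iii). The assumption of Theorem \ref{tri} fails here because $\det A[\{1,2\},\{3,4\}]=0$. In general, therefore, the triples have to be treated separately.

\section{Conclusion}

We determined all weight matrices for which the real-eigenvalue hypothesis of the Chebyshev inertial iteration holds independently of the nonlinearity and the bias. The signs of the minors specify which triples need a symmetry, and the proof reduces the problem to three varying slopes. The criterion uses exponentially many minors. We do not know whether $D$-reality can be recognized in polynomial time.

\begin{thebibliography}{99}
\bibitem{WT} T. Wadayama and S. Takabe, ``Chebyshev inertial iteration for accelerating fixed-point iterations,'' arXiv:2001.03280, 2020.
\bibitem{DDD} I. Daubechies, M. Defrise, and C. De Mol, ``An iterative thresholding algorithm for linear inverse problems with a sparsity constraint,'' {\em Comm. Pure Appl. Math.}, vol. 57, 2004.
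\bibitem{GK} F. R. Gantmacher and M. G. Krein, {\em Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}, AMS Chelsea, 2002.
\bibitem{Kot} D. M. Kotelyanskii, ``On some sufficient criteria for reality and simpleness of a matrix spectrum,'' {\em Mat. Sb.}, vol. 36(78), pp. 163--168, 1955.
\bibitem{BO} Yu. S. Barkovsky and T. V. Ogorodnikova, ``On matrices with positive and simple spectra'' (in Russian), 1987, as cited in \cite{Kus}.
\bibitem{Kus} O. Y. Kushel, ``Unifying matrix stability concepts with a view to applications,'' arXiv:1907.07089, 2019.
\bibitem{LR} J. Leake and N. Ryder, ``Generalizations of the matching polynomial to the multivariate independence polynomial,'' {\em Algebraic Combinatorics}, vol. 2, 2019.
\bibitem{Bra} P. Br\"and\'en, ``Polynomials with the half-plane property and matroid theory,'' {\em Adv. Math.}, vol. 216, 2007.
\bibitem{AV} A. Al Ahmadieh and C. Vinzant, ``Determinantal representations and the image of the principal minor map,'' arXiv:2205.05267, 2022.
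\bibitem{BDKS} T. Boege, A. D'Al\`i, T. Kahle, and B. Sturmfels, ``The geometry of gaussoids,'' {\em Found. Comput. Math.}, vol. 19, 2019.
\bibitem{NH} G. M. Nielson and B. Hamann, ``The asymptotic decider: resolving the ambiguity in marching cubes,'' {\em Proc. IEEE Visualization}, 1991.
\bibitem{Nie} G. M. Nielson, ``On marching cubes,'' {\em IEEE Trans. Vis. Comput. Graph.}, vol. 9, 2003.
\bibitem{BHL} A. C. Bartlett, C. V. Hollot, and L. Huang, ``Root locations of an entire polytope of polynomials: it suffices to check the edges,'' {\em Math. Control Signals Systems}, vol. 1, 1988.
\bibitem{Man} T. A. Manteuffel, ``The Tchebychev iteration for nonsymmetric linear systems,'' {\em Numer. Math.}, vol. 28, 1977.
\end{thebibliography}

\appendix

\subsection{Proof of Theorem \ref{cheb}}

The first claim follows from $|C_T|\le1$ on $[-1,1]$.

For the second, choose $q>0$ such that $\rho(QA)=1$ and $QA$ has a nonreal eigenvalue $\mu$. Write $\mu=(z+z^{-1})/2$ with $|z|>1$, so that $|C_T(\mu)|^{1/T}\to|z|$. Choose $r<1$ so close to $1$ that
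\[
\lim_{T\to\infty}C_T(1/r)^{1/T}=\frac{1+\sqrt{1-r^2}}{r}<|z|.
\]
Take a smooth $g$ with $g'>0$ and $g'(l)=rq_l$ for $l\in[n]$. Put $y=(1,\ldots,n)^{\mathsf T}$, $x^*=g(y)$ and $b=y-Ax^*$. Then $x^*$ is a fixed point with $J^*=rQA$, and $\rho_T\ge|C_T(\mu)|/C_T(1/r)$.

\subsection{Proof of Lemma \ref{ident}}

Since $G=A+A(I-QA)^{-1}QA$, the Schur complement formula gives
\[
pG_{ij}=\det\begin{pmatrix}a_{ij}&e_i^{\mathsf T}A\\-QAe_j&I-QA\end{pmatrix}.
\]
Expanding multilinearly in the last $n$ rows yields $c_{ij}$, because the terms containing $q_i$ or $q_j$ have a repeated row or column.

Differentiation gives $\partial_ip=-pG_{ii}$ and $\partial_kG=Ge_ke_k^{\mathsf T}G$. Then (\ref{I1}) is the equation $\partial_jG_{ii}=G_{ij}G_{ji}$, and (\ref{I2}) is $\partial_kG_{ij}=G_{ik}G_{kj}$. Finally, multiply (\ref{I2}) by $c_{ji}$ and subtract it from the same equation with $i,j$ exchanged. The result is (\ref{I3}).

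\subsection{Proof of Lemma \ref{step}}

If $p$ has the same sign at the two points, the segment between them lies in $\Omega$ and the levels agree. For opposite signs we use induction on $\dim F$. The case of an edge is part of the definition of a level function.

Let $\dim F\ge2$. Choose a second free direction and consider the rectangular section of $F$ through the two points in these two directions. After a small common change of the other free coordinates, all four corners lie in $\Omega$. Join each of the two points to a corner within this section. The corners reached have opposite signs.

If they are adjacent, they lie in a common proper face and the induction hypothesis applies. If they are opposite, a third corner has the sign, and hence the level, of one of them and is adjacent to the other. This is the previous case.

\subsection{Proof of Lemma \ref{bad}}

Consider first a biaffine function on $[0,1]^2$ with values $L,H>0$ at $(0,0),(1,1)$ and $M,M'\le0$ at $(1,0),(0,1)$. It is positive on the bottom side for $x<L/(L-M)$ and on the top side for $x>-M'/(H-M')$. These ranges overlap exactly when $LH>MM'$. If they overlap, a vertical segment joins the two positive parts. Otherwise a vertical segment with nonpositive values separates them. Thus
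\begin{equation}\label{decider}
L\text{ and }H\text{ are joined in the square}\iff LH>MM'.
\end{equation}

The set $E$ is open in $F'$, and $L,H$ have the same sign on it. On the dense subset of $E$ where $MM'\ne0$, Lemma \ref{step} puts the levels of $M$ and $M'$ strictly between those of $L$ and $H$. By continuity, $LM\le0$ and $LM'\le0$ on all of $E$.

By (\ref{decider}), for $s\in E$ the section $R\times\{s\}$ contains a path in $\Omega$ between corners of different levels. Hence $F$ is inconsistent if $E\ne\emptyset$. Moreover, $s$ cannot lie in a proper face of $F'$, since the section would then lie in a consistent face.

At a limit point of $E$ with $c_{ij}c_{ji}\ne0$, equation (\ref{rect}) gives $LH>MM'\ge0$. The levels of $L$ and $H$ are therefore constant nearby, and the point belongs to $E$. This proves relative closedness.

Finally suppose that $E$ is empty for both diagonals. We claim that corners joined within $(R\times\{s\})\cap\Omega$ have equal levels. A joining path persists under a small change of $s$, so we may assume that all four corner values are nonzero. Joined corners have levels of equal parity. By Lemma \ref{step}, these levels can differ only if the corners are opposite and the other two have the intermediate level. Then (\ref{decider}) would give $s\in E$, which proves the claim.

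Now assign to each point of $F\cap\Omega$ the level of a corner to which it is joined within its own section. This function is well defined, is locally constant because paths persist, and extends the labels. Hence $F$ is consistent.

\subsection{Proof of Lemma \ref{low}}

Vertices and edges are always consistent. For a two-dimensional face, $F'$ is a point. By Lemma \ref{bad} and (\ref{rect}), its consistency is exactly the square rule.

Let $F$ be a face with free coordinates $q_i,q_j,q_k$, lowest vertex $v_K$ and consistent proper faces. On $F$, each $c_{uv}$ depends only on $q_w$, where $\{u,v,w\}=\{i,j,k\}$. The triple is twisted exactly when all six of these affine functions change sign. The polynomial $W_{ijk}$ is constant on $F$. By the choice of the endpoints, this constant is zero exactly when the triple is reciprocal.

Suppose the triple is twisted, and let $\tau\in(\alpha_k,\beta_k)$ be the root of $c_{ij}$. By (\ref{I2}),
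\[
p=c_{ik}c_{kj}/\partial_kc_{ij}\quad\text{on the section }q_k=\tau .
\]
The four corner values of this section are thus nonzero and alternate in sign. The corner on the edge from $v_J$ to $v_{Jk}$ has sign $\gamma_{ij}(Jk)\gamma_{ik}(Jk)\gamma_{kj}(Jk)$. It is joined to $v_{Jk}$ if this sign is $\sigma(Jk)$, and to $v_J$ otherwise. Its level is therefore $\nu(\hat J)$.

By Lemma \ref{step}, adjacent corners have levels that differ by exactly one. So the numbers $\nu(\hat J)$ take three values exactly when the levels on some diagonal differ by two. Otherwise opposite corners have equal levels.

If the cube rule fails on $F$, we have such a diagonal and $W_{ijk}\ne0$. Then $c_{ji}(\tau)\ne0$, so $c_{ij}c_{ji}$ changes sign at $\tau$. By (\ref{rect}), the points just on one side of $\tau$ belong to $E$. Hence $F$ is inconsistent.

Conversely, let $F$ be inconsistent. By Lemma \ref{bad}, for some diagonal $E$ is the open interval between two distinct roots in $[\alpha_k,\beta_k]$, one of $c_{ij}$ and one of $c_{ji}$. Hence $W_{ijk}\ne0$. Neither polynomial vanishes at a vertex, so both change sign. The same argument applies to the other two pairs of directions, so the triple is twisted. Since $\tau$ is an endpoint of $E$ and the corner values at $\tau$ are nonzero, the levels on a diagonal differ by two at $\tau$. Thus the cube rule fails.

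\subsection{Proof of Lemma \ref{high}}

Suppose that $F$ is inconsistent. Choose four free coordinates $q_i,q_j,x=q_k,y=q_l$, and a diagonal with $E\ne\emptyset$. Since $E$ is open, we can fix any further free coordinates so that the section of $E$ is nonempty, and so that their values and the $2n$ endpoints are algebraically independent over $\mathbb{F}$. We keep the name $E$ for this section.

Let $\mathbb{L}$ be the field of real numbers algebraic over the field generated by $\mathbb{F}$ and the values of the $n-4$ fixed coordinates. The eight endpoints in directions $i,j,k,l$ are algebraically independent over $\mathbb{L}$. Write $c=c_{ij}$ and $c'=c_{ji}$. These are biaffine polynomials in $\mathbb{L}[x,y]$, and
\[
W(y)=c\,c'_x-c'c_x\in\mathbb{L}[y]
\]
has degree at most two.

{\em Step 1: the roots of $W$.} By Lemma \ref{bad}, $E$ lies in the interior of the $(x,y)$-rectangle and is a bounded union of components of $\mathbb{R}^2\cap\{cc'\ne0\}$. A nonempty horizontal section of $E$ is therefore the interval between distinct roots of $c(\cdot,y)$ and $c'(\cdot,y)$. In particular, $W\not\equiv0$.

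Let $y_0<y_1$ be the infimum and supremum of $y$ on $E$. At a point of $\overline E$ of height $y_1$ we have $cc'=0$. If $W(y_1)\ne0$, then $\partial_x(cc')\ne0$ there. The zero set is then locally a graph over the $y$-axis, and $E$ contains one of its sides. This gives points of $E$ above $y_1$, which is impossible. Hence $W(y_1)=0$, and likewise $W(y_0)=0$. Both roots are simple and belong to $\mathbb{L}$.

{\em Step 2: a transversal crossing.} As $y_1$ is a simple root, $c$ and $c'$ do not both vanish identically on $y=y_1$. Say that $c$ does not. Take zeros of $c$ that are endpoints of horizontal sections of $E$ with heights tending to $y_1$, and let $w\in\overline E$ be a limit point.

Then $c(w)=0$ and $c_x(w)\ne0$, so $w\in\mathbb{L}^2$. In particular, $w$ is interior to the rectangle. From $W(y_1)=0$ we obtain $c'(w)=0$, and then
\[
0\ne \frac{dW}{dy}(y_1)=(c_yc'_x-c'_yc_x)(w).
\]
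Thus $(c,c')$ are local coordinates at $w$, and $E$ contains one of their four local quadrants. This quadrant lies in $y\le y_1$, so the opposite quadrant has points above $y_1$ arbitrarily near $w$.

{\em Step 3: the case $p(\cdot,\cdot,w)\not\equiv0$.} This polynomial in $q_i,q_j$ has coefficients in $\mathbb{L}$, so it vanishes at no corner of $R$. All corner levels are then constant near $w$. The product $cc'$ has the same sign on opposite quadrants. By (\ref{rect}), $E$ also contains the opposite quadrant near $w$, contradicting the definition of $y_1$.

{\em Step 4: the case $p(\cdot,\cdot,w)\equiv0$.} Now $L,H,M,M'$ all vanish at $w$. The quadratic terms of (\ref{rect}) at $w$ give
\begin{equation}\label{quad}
dL\,dH-dM\,dM'=\theta\,dc\,dc',\qquad\theta\ne0 .
\end{equation}
We claim that $dL$ and $dM$ are independent. Otherwise both annihilate some $\xi\ne0$. By (\ref{quad}), so does $dc$ or $dc'$, and we can scale $\xi$ into $\mathbb{L}^2$. The polynomial $\partial_\xi p(\cdot,\cdot,w)\in\mathbb{L}[q_i,q_j]$ vanishes at a corner of $R$, so it is zero. All four differentials on the left of (\ref{quad}) then annihilate $\xi$. This is impossible because the quadratic form $dc\,dc'$ is nondegenerate. In the same way, $dH$ and $dM$ are independent.

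In a small disc around $w$, each of $L,H,M$ has a connected positive set and a connected negative set. The level of each of these corners thus depends only on its sign. Take $s\in E$ in the disc. The values $L(s)$ and $H(s)$ have a common sign, say positive.

By independence, the disc contains a point with $L,M>0$ and a point with $H,M>0$. Adjacent corners of equal sign have equal levels. Hence the level of $M$ on $\{M>0\}$ equals both the level of $L$ and the level of $H$ at $s$. These differ by two, a contradiction.

\subsection{Proof of Theorem \ref{main}}

We use repeatedly that the roots of $\lambda\mapsto p(\lambda q)$ are the reciprocals of the nonzero eigenvalues of $QA$. Clearly (a) implies (b).

{\em (b) implies (c).} On the faces of dimension at most three, let $N(q)$ count the eigenvalues of $QA$ greater than $1$, with multiplicity. There $N$ is locally constant on $\Omega$, and $\sgn p=(-1)^N$. Put $\nu_+(K)=N(v_K)$, and define $\nu_-$ in the same way from $-A$.

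An edge in direction $i$ contains at most one zero $q^0$ of $p$. Such a zero is interior to the edge and has $\partial_ip(q^0)\ne0$. Moreover,
\[
p\big(\lambda(q^0+\delta e_i)\big)=p(\lambda q^0)+\delta\lambda\,(\partial_ip)(\lambda q^0).
\]
Let $e$ be the multiplicity of the root $\lambda=1$ at $\delta=0$. The $e$ nearby roots solve $(\lambda-1)^e(C+O(\lambda-1))=\delta$ with a real $C\ne0$. If $e\ge2$, some of them are nonreal for at least one sign of $\delta$. Hence $e=1$, and $N$ changes by at most one along the edge.

If $m_K\ne0$, the term of $p(\lambda v_K)$ indexed by $K$ dominates on $|\lambda|=1$. By Rouch\'e's theorem, exactly $|K|$ eigenvalues at $v_K$ have modulus greater than $1$. Thus $\nu_+(K)+\nu_-(K)=|K|$, and in particular $\nu_\pm(\emptyset)=0$.

So $\nu_\pm$ are level functions for which all faces of dimension at most three are consistent. They are admissible by Lemma \ref{low}.

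{\em (c) implies (a).} Condition (c) does not involve $\epsilon$. By Lemmas \ref{low} and \ref{high}, every box $\mathcal{B}_\epsilon$ with $\epsilon<\epsilon_0$ is consistent, both for $\nu_+$ with $p(q)$ and for $\nu_-$ with $p(-q)$.

Let $d$ be the degree of $p$, and let $h$ be its homogeneous part of degree $d$. If $d=0$, all eigenvalues are zero. Otherwise $\mu^dp(q/\mu)$ is homogeneous, monic in $\mu$ and multiaffine in $q$. A repeated irreducible factor could not involve $q$, so it would be $\mu$, which is excluded by $h\not\equiv0$. The discriminant in $\mu$ is therefore a nonzero polynomial. By density and continuity, it suffices to treat $q>0$ such that $h(q)\ne0$ and $p(\lambda q)$ has only simple roots.

The substitution $q_l=t_l/(1-t_l)$, followed by multiplication by $\prod_l(1-t_l)$, turns $h$ into a multiaffine function on $[0,1]^n$. Its vertex values are the coefficients of $h$. Join the point representing $q$ to a vertex without meeting a zero. This vertex corresponds to a set $K$ with $|K|=d$ and $m_K\ne0$.

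For $J\in\{\emptyset,K\}$ let $V_J$ be the convex set of positive vectors whose coordinates exceed $1/\delta$ in $J$ and are below $\delta$ outside $J$. Choose $\delta$ so small that, on $V_J$, the term of $p$ indexed by $J$ exceeds in modulus the sum of the moduli of all others. Pushing our path slightly into the open cube, we obtain a path $\Gamma$ of positive vectors from $q$ to some $u\in V_K$ along which $h\ne0$.

For large $\Lambda$, neither $p(\cdot)$ nor $p(-\,\cdot)$ vanishes on $\Lambda\Gamma$. Neither vanishes on the segment from $u$ to $\Lambda u$, because the dominant term at $u$ has maximal degree. Choose a small $\lambda_0>0$ with $\lambda_0q\in V_\emptyset$.

Now take $\epsilon$ so small that $v_\emptyset\in V_\emptyset$, $v_K\in V_K$, and the interior of $\mathcal{B}_\epsilon$ contains $\Lambda\Gamma$ and the segments $[u,\Lambda u]$ and $[\lambda_0q,\Lambda q]$. The two levels are then $0$ at $\lambda_0q$ and $\nu_\pm(K)$ at $\Lambda q$.

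At a zero of $p$ on $[\lambda_0q,\Lambda q]$, the gradient is nonzero because the root is simple. The two local sides of the zero set therefore contain points that differ in only one coordinate. By Lemma \ref{step}, the level jumps by at most one. Hence $p(\lambda q)$ has at least $|\nu_+(K)|$ positive roots. The same argument for $-A$ gives at least $|\nu_-(K)|$ negative roots. Since $\nu_+(K)+\nu_-(K)=d$, all roots are real.

\subsection{Proof of Theorem \ref{regular}}

Here $\sigma(K)=(-1)^{|K|}\sgn m_K$, and $\gamma_{ij}(K)=(-1)^{|K|}\sgn m_{ij|K}$ for $i,j\notin K$. A triple is twisted for $A$ when the products (\ref{six}) are all positive, and for $-A$ when they are all negative.

Assume (R1) and (R2). By Sylvester's identity
\[
m_{Ki}m_{Kj}=m_Km_{Kij}+m_{ij|K}m_{ji|K},
\]
the inequality $m_Km_{Kij}>0$ implies $m_{Ki}m_{Kj}>0$. Hence the number of positive pivots among $m_{Ki}/m_K$ and $m_{Kij}/m_{Ki}$ is unchanged when $i$ and $j$ are exchanged. The number $\nu_+(K)$ of positive pivots along a maximal chain from $\emptyset$ to $K$ is therefore independent of the chain.

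Put $\nu_-(K)=|K|-\nu_+(K)$. These are nondecreasing level functions for $\pm A$. The second clause of the square rule is vacuous, the first follows from (R1), and the cube rule follows from (R2). So $A$ is $D$-real.

Conversely, take $\nu_\pm$ from Theorem \ref{main}. Their increments along an edge sum to $1$, so both are nondecreasing. If $m_Km_{Kij}>0$, their increments from $K$ to $Kij$ are even, and one of them equals $2$. The square rule gives (R1).

Suppose that (R2) fails. Then a nonreciprocal triple is twisted at $K$ for $A$ or $-A$. Let $\nu$ be the corresponding level function. By the cube rule and the proof of Lemma \ref{low}, for each of the three choices of $k$ the numbers $\nu(\hat J)$ at $J=K,Ki,Kj,Kij$ have the form $e,e',e',e$ with $e'=e\pm1$.

If $e'=e-1$, then $\nu(Ki),\nu(Kj)\le e-1$ and $\nu(Kk)\ge e$. So $k$ is the only one of the three directions in which $\nu$ increases from $K$. If $e'=e+1$, then $\nu(Kik),\nu(Kjk)\ge e+1$ and $\nu(Kij)\le e$. So $k$ is the only direction in which $\nu$ increases into $Kijk$. Each alternative holds for at most one choice of $k$. Since there are three choices, this is a contradiction.

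\subsection{Proof of Theorem \ref{tri}}

In cases (i) and (ii), $QA$ is similar to the symmetric matrix $(QD)^{1/2}S(QD)^{1/2}$ or $S^{1/2}QDS^{1/2}$, respectively. Case (iii) is sufficient by Theorem \ref{regular}. Conversely, let $A$ be $D$-real and suppose that (iii) fails. By Theorem \ref{regular}, some triple is reciprocal.

We first show that every $c_{ij}$ is irreducible. Define $\tilde A$ on $[n]\setminus\{i,j\}$ by $\tilde a_{uv}=a_{uv}-a_{uj}a_{iv}/a_{ij}$. Its entries are nonzero, and $c_{ij}=a_{ij}\tilde p$, where $\tilde p$ is the polynomial $p$ of $\tilde A$. In particular, $c_{ij}$ involves every variable other than $q_i,q_j$.

If $\tilde p$ were a product of two nonconstant factors, they would have disjoint variables. For $q_u$ and $q_v$ in different factors, the left side of (\ref{I1}) for $\tilde A$ would vanish. The right side equals $\tilde a_{uv}\tilde a_{vu}\ne0$ at $q=0$, so this is impossible.

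If $W_{ijk}\equiv0$, then $c_{ij}$ divides $c_{ji}\,\partial_kc_{ij}$ and hence divides $c_{ji}$. The two are proportional, so $W_{ijl}\equiv0$ for every $l\ne i,j$. Thus reciprocity survives the replacement of one index, and all triples are reciprocal. At $q=0$ this says
\[
a_{ij}a_{jk}a_{ki}=a_{ji}a_{kj}a_{ik}.
\]
With $d_1=1$, $d_i=a_{i1}/a_{1i}$ and $D=\mathrm{diag}(d_i)$, the matrix $S=D^{-1}A$ is symmetric. If $D$ is positive, we have (i).

Otherwise call $u,v$ {\em opposite} if $d_ud_v<0$. For opposite $u,v\notin K$ we have $m_{uv|K}m_{vu|K}<0$, so (R1) gives $m_Km_{Kuv}<0$. For the principal minors $s_K$ of $S$, this means $s_Ks_{Kuv}>0$. The corresponding symmetric $2\times2$ Schur complement is therefore definite. Writing $\eta(K,u)=\sgn(s_{Ku}/s_K)$, we obtain
\begin{equation}\label{piv}
\eta(K,u)=\eta(K,v)=\eta(Ku,v).
\end{equation}

Fix an opposite pair $i,j$. Every index is opposite to $i$ or to $j$. By (\ref{piv}), for $K$ avoiding $i,j$, the sign $\eta(K,u)$ does not depend on $u\notin K$. It is also unchanged when an index other than $i,j$ is added to $K$. Eliminating the indices with $i,j$ last, and using (\ref{piv}) for the final pivot, we find that all pivots of $S$ have the same sign. Hence $S$ is definite. Replacing $(D,S)$ by $(-D,-S)$ if necessary gives (ii).

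\end{document}
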